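# A smoothed lower order penalty method with bounded penalty parameter for polynomial and subanalytic constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Lian proved that a smoothed penalty method of order $v\in(\frac12,1)$ has only feasible Fritz John limit points, provided that the objective is coercive and the penalty values are bounded. In that method the penalty parameter tends to infinity. We keep both provisos, use a class of monotone smoothings, and solve the subproblems only to approximate stationarity. If the constraints are polynomials of degree at most $d$ in $n$ variables and $v\leqslant 4^{1-n}d^{-n}$, we show that finitely many increases of the penalty parameter suffice, after which the constraint violation is at most the smoothing parameter. No constraint qualification is assumed. For $d\geqslant2$ this conclusion can fail for every $v>d^{-n}$. For continuously differentiable subanalytic constraints, it holds for a variant of the method that also adjusts $v$. For such constraints we further obtain error estimates and rates of convergence to feasibility. The main tool is a gradient inequality that is uniform over all nonnegative combinations of the violated constraints.

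**Keywords** constrained nonlinear programming, lower order penalty function, smoothing method, bounded penalty parameter, Łojasiewicz inequality

**2020 Mathematics Subject Classification** 90C30, 90C23, 14P10

## 0 Introduction

This paper concerns the problem

$$[P]\qquad \min f(x)\quad \text{s.t. } g_i(x)\leqslant0,\ \ i\in I=\{1,\dots,m\},\quad x\in\mathbb R^n,$$

with continuously differentiable $f$ and $g_i$. We write $G_0$ for its feasible set, and put

$$g_i^+(x)=\max\{0,g_i(x)\},\qquad h(x)=\max_{i\in I}g_i^+(x).$$

The $l_1$ penalty function $f+q\sum_i g_i^+$ of Zangwill [1] is exact under regularity conditions. The lower order penalty function

$$\varphi_{q,v}(x)=f(x)+q\sum_{i=1}^m(g_i^+(x))^v,\qquad v\in(0,1),\tag{0.1}$$

needs less. For instance, with subanalytic data on a compact set some fractional power of the violation is always exact, see [2]. Since (0.1) is not differentiable, it is smoothed before being minimized. Smoothings for $v=\frac12$ were given in [3, 4].

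Lian [5] introduced a smoothing for general $v$, with smoothing parameter $\varepsilon$. Its optimal value is within $\frac5{v+2}mq\varepsilon^v$ of that of [P] for large $q$, if $f$ is coercive and [P] has finitely many solutions, all satisfying the second order sufficient condition. The convergence theorem [5, Theorem 2.1] treats $v\in(\frac12,1)$ and $q\to\infty$. It states that, for coercive $f$ and bounded penalty values, the iterates are bounded and their limit points are feasible Fritz John points.

Further smoothings appear in [6–8], and a general theory in [9]. The error estimates in these papers concern global minimizers of the subproblems, whereas a local solver returns approximate stationary points. For related smoothing methods, bounds on the multipliers or on the penalty parameter have been proved under a constraint qualification [10, 11] or a second order sufficient condition [12]. These results leave out the degenerate problems for which a lower order is needed. The Fritz John condition says little about such problems, since it holds at every feasible point where the Mangasarian–Fromovitz condition fails.

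Our aim is to strengthen Lian's convergence theorem without any such regularity. We keep coercivity and bounded penalty values, and allow any smoothing that is admissible in the sense of Definition 1.1. Let

$$D=\binom{n+\bar m-2}{n-1}d^n\leqslant4^{n-1}d^n,\qquad \bar m=\min\{m,n\}.\tag{0.2}$$

Theorem 2.1 contains the following statements.

- For polynomial constraints of degree at most $d$ and $v\leqslant1/D$, the parameter $q$ has to be increased only finitely often. From then on $h\leqslant\varepsilon$ at every iterate. The threshold $1/D$ is optimal up to a factor depending only on $n$.
- For subanalytic constraints the same holds if $v$ is reduced whenever $q$ is increased. No exponent has to be known in advance.
- For subanalytic constraints and any fixed $v$, the violation and the complementarity error obey rates given by a single exponent, which is $1/D$ in the polynomial case. If $f$ is subanalytic too, so do the objective values. These rates apply to Lian's algorithm as it stands for $v>\frac12$.

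The proofs rest on the inequality

$$\Big\|\sum_{g_i(x)>0}\lambda_i\nabla g_i(x)\Big\|\geqslant c\sum_{g_i(x)>0}\lambda_i\,g_i(x)^{1-\theta}\qquad\text{for all }\lambda\geqslant0.\tag{0.3}$$

We prove it on compact sets near $G_0$, with some $\theta>0$ for subanalytic constraints and with $\theta=1/D$ for polynomials.

For $m=1$, (0.3) is the Łojasiewicz gradient inequality, made effective by D'Acunto and Kurdyka [13]. For polynomial systems, effective error bounds are given in [14–16], and [15] contains a gradient inequality for the maximum of the $g_i$. Such results concern one residual function, and Example 3.2 shows that even the best possible estimates for $h$ do not control the stationary points of the penalty function. In (0.3) the weights are arbitrary and the violations may have very different sizes.

Two qualitative results are related to ours. Small diagonal relaxations of semialgebraic constraints satisfy the Mangasarian–Fromovitz condition [17], and a Łojasiewicz inequality gives asymptotic complementarity in augmented Lagrangian methods [18].

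Section 1 describes the smoothings, proves (0.3) and derives the error estimates. Section 2 gives the algorithm and its convergence theorem. Section 3 tests the exponents and the hypotheses on examples.

## 1 The smoothed lower order penalty function

We use the following hypothesis from [5].

**Assumption 1** *$f(x)\to+\infty$ as $\|x\|\to\infty$.*

Under Assumption 1, let $f_{\min}=\min_{\mathbb R^n}f$. For $L\geqslant f_{\min}$ put

$$X_L=\{x\mid f(x)\leqslant L\},\qquad K_L=\{x\mid \operatorname{dist}(x,X_L)\leqslant1\},\qquad \Gamma=1+\max_{K_L}\|\nabla f\|.$$

Both sets are compact. Let $I^+(x)=\{i\in I\mid g_i(x)>0\}$. A point $x$ is *$\varepsilon$-feasible* if $h(x)\leqslant\varepsilon$.

**Definition 1.1** *Let $v\in(0,1)$. An admissible smoothing is a family $p_{\varepsilon,v}$, $\varepsilon>0$, of nondecreasing $C^1$ functions on $\mathbb R$ that vanish on $(-\infty,0]$ and satisfy*

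$$0\leqslant u^v-p_{\varepsilon,v}(u)\leqslant a\varepsilon^v\ \ (u\geqslant0),\qquad p'_{\varepsilon,v}(u)\geqslant bu^{v-1}\ \ (u\geqslant\varepsilon),\tag{1.1}$$

*with constants $a,b>0$ independent of $\varepsilon$.*

The smoothing of [5] is

$$p_{\varepsilon,v}(u)=\begin{cases}0,&u<0,\\ \dfrac{2v-1}{(v+2)\varepsilon^2}u^{v+2},&0\leqslant u<\varepsilon,\\ u^v+\varepsilon u^{v-1}-\dfrac5{v+2}\varepsilon^v,&u\geqslant\varepsilon.\end{cases}\tag{1.2}$$

It is admissible for $v>\frac12$, with $a=5/(v+2)$ by [5, Theorem 1.1] and $b=2v-1$. It is not admissible for $v\leqslant\frac12$. A function of a familiar type that works for every $v\in(0,1)$ is

$$p_{\varepsilon,v}(u)=\big(\max\{0,u\}^3+\varepsilon^3\big)^{v/3}-\varepsilon^v.\tag{1.3}$$

Here $a=1$ by the subadditivity of $t^{v/3}$. Also $b=v/2$, since $p'_{\varepsilon,v}(u)\geqslant vu^2(2u^3)^{v/3-1}$ for $u\geqslant\varepsilon$.

In Sections 1 and 2 the smoothing is always admissible. The smoothed problem is

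$$[SP]\qquad\min_{x\in\mathbb R^n}\ \varphi_{q,\varepsilon,v}(x)=f(x)+q\sum_{i=1}^mp_{\varepsilon,v}(g_i(x)).$$

**Definition 1.2** *A number $\theta\in(0,1]$ is a gradient exponent of the constraints on a compact set $K$ if there are $c>0$ and $\delta\in(0,1]$ such that (0.3) holds for all $x\in K$ with $h(x)\leqslant\delta$.*

Thus the gradients of the functions $g_i^\theta$, $i\in I^+(x)$, are required to be uniformly positively independent. If the Mangasarian–Fromovitz condition holds on $G_0\cap K$, compactness shows that $\theta=1$ is a gradient exponent.

A function is *subanalytic* if its graph is. Real analytic and semialgebraic functions are examples. A subanalytic $C^1$ function and its gradient are globally subanalytic on every ball. We use these standard facts about globally subanalytic sets and functions [19, 20].

- They are closed under first order definitions.
- A point in the closure of such a set is the endpoint of an analytic arc in the set (curve selection).
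- A function of one variable has a convergent Puiseux expansion at $0^+$. In particular, it is monotone and of constant sign near $0^+$.
- If $u,w$ are continuous on a compact set and $u$ vanishes wherever $w$ does, then $|u|^M\leqslant C|w|$ for some $C>0$ and some positive integer $M$ (Łojasiewicz inequality).

**Theorem 1.1** *Subanalytic $C^1$ constraints have a rational gradient exponent on every compact set $K$.*

**Proof** We may take $K$ to be a closed ball. For nonempty $J\subset I$, let $T_J$ be the set of $(x,\xi,s)\in K\times\mathbb R^n\times\mathbb R_+^J$ such that

$$g_i(x)>0\ \ (i\in J),\qquad \xi=\sum_{i\in J}s_i\frac{\nabla g_i(x)}{g_i(x)},\qquad\|\xi\|+\sum_{i\in J}s_i\leqslant1.$$

Any point of the compact set $\overline{T_J}$ is the value at $t=0$ of an analytic arc $(x(t),\xi(t),s(t))$ that lies in $T_J$ for $t>0$. Along this arc,

$$\xi(t)^{\mathrm T}x'(t)=\sum_i s_i(t)\frac{\frac{d}{dt}g_i(x(t))}{g_i(x(t))}.\tag{1.4}$$

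Let $\alpha_i\geqslant0$ be the leading exponent of $g_i(x(t))$. It is positive exactly when $g_i(x(0))=0$. Multiplying (1.4) by $t$ and letting $t\to0$ gives $\sum_i\alpha_is_i(0)=0$. All terms are nonnegative, so $s_i$ vanishes on $\overline{T_J}$ wherever $g_i$ does.

By the Łojasiewicz inequality, $s_i\leqslant Cg_i(x)^\theta$ on $T_J$, with $1/\theta$ a positive integer. Since $s_i\leqslant1$, we can use one pair $C,\theta$ for all $J$ and $i$.

Now let $x\in K$ and $\lambda\geqslant0$. With sums over $J=I^+(x)$, put $\xi=\sum\lambda_i\nabla g_i(x)$ and $S=\sum\lambda_ig_i(x)^{1-\theta}$. Taking $s_i=\lambda_ig_i(x)$ and rescaling, we get

$$\lambda_ig_i(x)^{1-\theta}\leqslant C\Big(\|\xi\|+\sum_{j\in J}\lambda_jg_j(x)\Big)\leqslant C\big(\|\xi\|+h(x)^\theta S\big).$$

Summing over $i$ gives $S\leqslant2mC\|\xi\|$ whenever $mCh(x)^\theta\leqslant\frac12$. ∎

To find an explicit exponent for polynomials we pass to complex points. For nonzero polynomials $g_1,\dots,g_\ell$, let

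$$W^\circ=\Big\{(x,\xi,s)\in\mathbb C^n\times\mathbb C^n\times\mathbb C^\ell\ \Big|\ \prod_{i=1}^\ell g_i(x)\ne0,\ \ \xi=\sum_{i=1}^\ell s_i\frac{\nabla g_i(x)}{g_i(x)}\Big\},$$

and let $W$ be its closure. Then $W$ is an irreducible variety of dimension $n+\ell$, it is invariant under scaling of $(\xi,s)$, and $W^\circ$ is Zariski open in it.

This variety comes from the theory of Bernstein–Sato ideals. The next lemma is essentially known from work of Kashiwara and Kawai and of Briançon, Maisonobe and Merle; see the introduction of [21]. We include a proof.

**Lemma 1.1** *(a) For each $(x,\xi,s)\in W$ there are integers $\alpha_i\geqslant0$ with $\sum_i\alpha_is_i=0$, where $\alpha_i>0$ exactly when $g_i(x)=0$.*

*(b) The set $W\cap\{s=0\}$ has dimension at most $n$.*

**Proof** (a) Take a holomorphic arc through the point that lies in $W^\circ$ for $t\ne0$. Let $\alpha_i$ be the order of $g_i(x(t))$ at $0$, and take residues in (1.4).

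(b) Let $Z$ be an irreducible component of $W\cap\{s=0\}$, and let $Y\to W$ be the normalized blow-up along $Z$. Some prime divisor $E\subset Y$ maps onto $Z$. Since $Y$ is normal, it is smooth at a general point of $E$. Near such a point there are coordinates $(t,y)$ with $E=\{t=0\}$ and $g_i=t^{\alpha_i}u_i$, where the $u_i$ do not vanish.

The identity $\xi^{\mathrm T}dx=\sum_i s_i\,dg_i/g_i$ gives

$$\xi^{\mathrm T}\frac{\partial x}{\partial y_j}=\sum_i\frac{s_i}{u_i}\frac{\partial u_i}{\partial y_j}.$$

The right side vanishes on $E$, so the form $\xi^{\mathrm T}dx$ pulls back to zero there. The map $E\to Z$ is a submersion at a general point. Hence this form, and its differential $\sum_j d\xi_j\wedge dx_j$, vanish on a nonempty open smooth part of $Z$. The tangent spaces of that part are isotropic in $\mathbb C^{2n}$, so $\dim Z\leqslant n$. ∎

The next lemma is the main step. Bounding a Łojasiewicz exponent through a characteristic polynomial is a classical device, see [22]. We choose the covering so that, over $g_1=0$, all roots of that polynomial have a known sign.

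**Lemma 1.2** *Let $g_1,\dots,g_\ell$ be nonzero real polynomials of degree at most $d$. Let $z^*=(x^*,e,0)$ be a real point of $W$ with $\|e\|=1$ and $g_1(x^*)=0$. Then there are $C>0$ and a positive integer $M\leqslant\binom{n+\ell-2}{n-1}d^n$ such that*

$$s_1^M\leqslant C|g_1(x)|$$

*for all real $(x,\xi,s)\in W$ near $z^*$ with $e^{\mathrm T}\xi=1$ and $s\geqslant0$.*

**Proof** Let $V=W\cap\{e^{\mathrm T}\xi=1\}$. Scaling identifies $W\cap\{e^{\mathrm T}\xi\ne0\}$ with $V\times(\mathbb C\setminus\{0\})$. So $V$ is irreducible of dimension $n+\ell-1$, and by Lemma 1.1(b) the set $V_0=V\cap\{s=0\}$ has dimension at most $n-1$. By Noether normalization, some linear map $(x,\xi)\mapsto A_1x+A_2\xi\in\mathbb C^{n-1}$ has finite fibres on $V_0$. Define

$$\Phi:V\to\mathbb C^{n+\ell-1},\qquad\Phi(x,\xi,s)=\big(A_1x+A_2\xi,\ s_2,\dots,s_\ell,\ g_1(x)\big).$$

On the fibre through $z^*$ we have $g_1=0$ and $s_2=\dots=s_\ell=0$. Lemma 1.1(a) then gives $s_1=0$. So this fibre lies in $V_0$ and is finite.

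We apply the local theory of analytic covers [23, Chapter 1]. There are a neighbourhood $U$ of $z^*$ in $V$ and a ball $\Delta$ centred at $\Phi(z^*)$ such that $\Phi:U\to\Delta$ is a finite branched covering, with $M$ sheets, say. The characteristic polynomial $\chi(T,w)$ of the function $s_1$ is monic of degree $M$ in $T$, with coefficients holomorphic in $w\in\Delta$. For each $w$, its roots are the values of $s_1$ on $U\cap\Phi^{-1}(w)$.

Let $z=(x,\xi,s)\in V$ be real and near $z^*$, with $s\geqslant0$. Put $w=\Phi(z)$, and let $w^0\in\Delta$ be $w$ with its last coordinate replaced by $0$. Any point $(\tilde x,\tilde\xi,\tilde s)$ over $w^0$ has $g_1(\tilde x)=0$ and $\tilde s_i=s_i\geqslant0$ for $i\geqslant2$. By Lemma 1.1(a),

$$\tilde s_1=-\frac1{\alpha_1}\sum_{i\geqslant2}\alpha_is_i\leqslant0.$$

Thus all roots of $\chi(\cdot,w^0)$ are real and nonpositive. Since $\chi(s_1,w)=0$ and $\chi$ is locally Lipschitz,

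$$s_1^M\leqslant|\chi(s_1,w^0)|=|\chi(s_1,w^0)-\chi(s_1,w)|\leqslant C|g_1(x)|.$$

It remains to bound $M$. The set $\Phi(V\setminus W^\circ)$ has dimension less than $n+\ell-1$. So a general point $w=(y,\sigma_2,\dots,\sigma_\ell,\beta)\in\Delta$ has $M$ distinct preimages in $U\cap W^\circ$, each isolated in its fibre.

Put $\zeta(x,\lambda)=\sum_i\lambda_i\nabla g_i(x)$. The formulas

$$\xi=\frac{\zeta}{e^{\mathrm T}\zeta},\qquad s_i=\frac{\lambda_ig_i(x)}{e^{\mathrm T}\zeta}$$

identify $V\cap W^\circ$ with the open set of $(x,[\lambda])\in\mathbb C^n\times\mathbb P^{\ell-1}$ where $\prod_i g_i\neq0$ and $e^{\mathrm T}\zeta\ne0$. The $M$ preimages are therefore isolated solutions of

$$\begin{aligned}(e^{\mathrm T}\zeta)(A_1x-y)+A_2\zeta&=0,\\ \lambda_ig_i(x)-\sigma_i\,e^{\mathrm T}\zeta&=0,\qquad i=2,\dots,\ell,\\ g_1(x)-\beta&=0.\end{aligned}$$

On $\mathbb P^n\times\mathbb P^{\ell-1}$ these become $n+\ell-2$ equations of bidegree $(d,1)$ and one of bidegree $(d,0)$. By the multihomogeneous Bézout theorem [24], the number of isolated solutions is at most the coefficient of $X^nY^{\ell-1}$ in $dX(dX+Y)^{n+\ell-2}$. This coefficient is $\binom{n+\ell-2}{n-1}d^n$. ∎

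**Theorem 1.2** *If the $g_i$ are real polynomials of degree at most $d$, where $d\geqslant1$, then $\theta=1/D$, with $D$ as in (0.2), is a gradient exponent on every compact set $K$.*

**Proof** Otherwise there are $x^j\in K$ with $h(x^j)\leqslant1/j$, and $\lambda^j\geqslant0$ supported on $I^+(x^j)$, such that $\xi^j=\sum_i\lambda_i^j\nabla g_i(x^j)$ satisfies

$$\|\xi^j\|<\frac1j\sum_{i\in I^+(x^j)}\lambda_i^jg_i(x^j)^{1-\theta}.\tag{1.5}$$

Theorem 1.1 provides some gradient exponent $\theta'$. So there is $C'$ such that, for large $j$ and all $\lambda\geqslant0$ supported on $I^+(x^j)$,

$$\sum_i\lambda_ig_i(x^j)\leqslant C'h(x^j)^{\theta'}\Big\|\sum_i\lambda_i\nabla g_i(x^j)\Big\|.\tag{1.6}$$

In particular, those $\lambda$ with $\sum_i\lambda_i\nabla g_i(x^j)=\xi^j$ form a nonempty bounded polyhedron. Replace $\lambda^j$ by a vertex that maximizes the right side of (1.5). Then (1.5) still holds, and $\lambda^j$ has between $1$ and $\bar m$ nonzero entries.

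After passing to a subsequence and renumbering the constraints, we may assume that the support is $\{1,\dots,\ell\}$ and that the term $i=1$ is the largest in (1.5). By (1.6), $\xi^j\ne0$. We may also assume that $x^j\to x^*$ and $\xi^j/\|\xi^j\|\to e$. Rescale $\lambda^j$ by a positive factor so that $e^{\mathrm T}\xi^j=1$.

Then $\xi^j\to e$ and $g_1(x^*)=0$. Moreover $s_i^j=\lambda_i^jg_i(x^j)\to0$ by (1.6). The points $(x^j,\xi^j,s^j)$ lie in $W^\circ$ and tend to $(x^*,e,0)$. Lemma 1.2 applies with $M\leqslant D$ and gives $(s_1^j)^D\leqslant Cg_1(x^j)$ for large $j$, that is,

$$\lambda_1^jg_1(x^j)^{1-\theta}\leqslant C^\theta.$$

Now (1.5) yields $1\leqslant\|\xi^j\|<\ell C^\theta/j$, which is false for large $j$. ∎

An equality constraint can be written as two inequalities, so Theorems 1.1 and 1.2 cover equalities too. We now apply them to [SP].

**Lemma 1.3** *Let Assumption 1 hold, and let $0<\rho\leqslant1$, $\varepsilon\leqslant\rho/2$ and $bq>2(L-f_{\min})/\rho$. If $\varphi_{q,\varepsilon,v}(x)\leqslant L$, then $x\in X_L$ and $h(x)\leqslant\rho$.*

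**Proof** The penalty terms are nonnegative, so $x\in X_L$. If $h(x)>\rho$, then

$$L-f_{\min}\geqslant qp_{\varepsilon,v}(\rho)\geqslant q\int_{\rho/2}^\rho bu^{v-1}\,du\geqslant\frac{bq\rho}2,$$

contrary to the hypothesis. ∎

**Theorem 1.3** *Let Assumption 1 hold, and let $\theta$ be a gradient exponent on $K_L$ with constants $c,\delta$. Put*

$$Q=\max\{\Gamma/c,\ 2(L-f_{\min})/\delta\}.$$

*Let $bq>Q$ and $\varepsilon\leqslant\delta/2$. Then every $x$ with $\varphi_{q,\varepsilon,v}(x)\leqslant L$ and $\|\nabla\varphi_{q,\varepsilon,v}(x)\|\leqslant1$ satisfies*

$$h(x)\leqslant\begin{cases}\varepsilon,&v\leqslant\theta,\\ \max\big\{\varepsilon,\ (Q/(bq))^{1/(v-\theta)}\big\},&v>\theta.\end{cases}$$

**Proof** By Lemma 1.3, $x\in X_L$ and $h(x)\leqslant\delta\leqslant1$. The numbers $\lambda_i=qp'_{\varepsilon,v}(g_i(x))$ are nonnegative and vanish for $i\notin I^+(x)$. Also $\|\sum_i\lambda_i\nabla g_i(x)\|\leqslant\Gamma$. By (0.3),

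$$\sum_{i\in I^+(x)}\lambda_ig_i(x)^{1-\theta}\leqslant\Gamma/c\leqslant Q.\tag{1.7}$$

Suppose that $h(x)>\varepsilon$. Keeping in (1.7) one index with $g_i(x)=h(x)$ and using (1.1), we get $bq\,h(x)^{v-\theta}\leqslant Q$. For $v\leqslant\theta$ this contradicts $bq>Q$. For $v>\theta$ it is the stated bound. ∎

The constant $Q$ depends neither on $v$ nor on the smoothing. To estimate objective values we also need an error bound, which follows from (0.3) by the standard argument of Ioffe [25].

**Lemma 1.4** *Let Assumption 1 hold, and let $\theta$ be a gradient exponent on $K_L$ with constants $c,\delta$. If $x\in X_L$, $h(x)\leqslant\delta$ and $h(x)^\theta\leqslant c\theta/2$, then $\operatorname{dist}(x,G_0)\leqslant\frac2{c\theta}h(x)^\theta$.*

**Proof** Let $y$ minimize $h(\cdot)^\theta+\frac{c\theta}2\|\cdot-x\|$ over $\mathbb R^n$. Then $h(y)\leqslant\delta$ and $\|y-x\|\leqslant\frac2{c\theta}h(x)^\theta\leqslant1$, so $y\in K_L$. Suppose that $h(y)>0$. The optimality condition gives weights $\mu_i\geqslant0$ with sum $1$, supported where $g_i(y)=h(y)$, such that

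$$\theta h(y)^{\theta-1}\Big\|\sum_i\mu_i\nabla g_i(y)\Big\|\leqslant\frac{c\theta}2.$$

By (0.3) the left side is at least $c\theta$. This contradiction shows that $y\in G_0$. ∎

**Theorem 1.4** *Let Assumption 1 hold, let $G_0\ne\emptyset$, and let $f^*$ be the optimal value of [P]. Take $L=f^*$, let $\theta$ be a gradient exponent on $K_L$, and let $v\leqslant\theta$. Suppose that $bq>Q$, $\varepsilon\leqslant\delta/2$ and $\varepsilon^\theta\leqslant c\theta/2$. Then every global solution $\bar x$ of [SP] is $\varepsilon$-feasible, and*

$$0\leqslant f^*-\varphi_{q,\varepsilon,v}(\bar x)\leqslant f^*-f(\bar x)\leqslant\frac{2\Gamma}{c\theta}\,\varepsilon^\theta.$$

**Proof** Comparison with a solution of [P] gives $f(\bar x)\leqslant\varphi_{q,\varepsilon,v}(\bar x)\leqslant f^*$. By Theorem 1.3, $h(\bar x)\leqslant\varepsilon$. By Lemma 1.4 there is $y\in G_0$ with $\|y-\bar x\|\leqslant2\varepsilon^\theta/(c\theta)\leqslant1$. The segment from $\bar x$ to $y$ lies in $K_L$, so $f^*\leqslant f(y)\leqslant f(\bar x)+\Gamma\|y-\bar x\|$. ∎

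For subanalytic constraints and $v\leqslant\theta$, this replaces the bound $\frac5{v+2}mq\varepsilon^v$ of [5, Corollary 1.1] by one that does not grow with $q$. It needs no second order condition and no finiteness of the solution set. It also proves the $\varepsilon$-feasibility that is assumed in [5, Theorem 1.4].

## 2 A smoothing algorithm

The algorithm has three update rules, one of which is chosen at the start.

**Algorithm 2.1**

**Step 1** Take $x^0\in\mathbb R^n$, $q_0>0$, $\varepsilon_0>0$, $v_0\in(0,1)$, $\eta\in(0,1)$, $N>1$, and tolerances $\tau_k\geqslant0$ with $\tau_k\to0$. Set $k=0$.

**Step 2** With $x^k$ as an initial guess, find any $x_k^*$ such that $\|\nabla\varphi_{q_k,\varepsilon_k,v_k}(x_k^*)\|\leqslant\tau_k$.

**Step 3** Define $(q_{k+1},v_{k+1})$ by the chosen rule.

- (R1) Take $(Nq_k,v_k)$.
- (R2) Take $(q_k,v_k)$ if $x_k^*$ is $\varepsilon_k$-feasible, and $(Nq_k,v_k)$ otherwise.
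- (R3) Take $(q_k,v_k)$ if $x_k^*$ is $\varepsilon_k$-feasible, and $(Nq_k,v_k/\sqrt N)$ otherwise. This rule is used with the smoothing (1.3).

Set $\varepsilon_{k+1}=\eta\varepsilon_k$ and $x^{k+1}=x_k^*$, increase $k$ by one, and return to Step 2.

**Remark** Rule (R1) with the smoothing (1.2) and $\tau_k=0$ is the algorithm of [5] without its stopping test. Write $b_k$ for the constant $b$ at iteration $k$. Each increase of $q_k$ multiplies $b_kq_k$ by $N$, or by $\sqrt N$ under (R3). Hence $b_kq_k\to\infty$ if there are infinitely many increases.

For the objective values we need one more estimate. Let

$$r(x)=\min_{\lambda\geqslant0}\Big\|\nabla f(x)+\sum_{i\in I^+(x)}\lambda_i\nabla g_i(x)\Big\|.$$

**Lemma 2.1** *Let Assumption 1 hold, let $f$ and the $g_i$ be subanalytic, and let $\theta$ be a rational gradient exponent on $K_L$. For each $\bar x\in G_0\cap X_L$ there is $C$ such that*

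$$|f(x)-f(\bar x)|\leqslant C\big(h(x)^\theta+r(x)\big)\qquad\text{for all }x\text{ near }\bar x.$$

**Proof** Otherwise $(\bar x,0)$ lies in the closure of the globally subanalytic set

$$\big\{(x,\rho)\ \big|\ \|x-\bar x\|<1,\ \ 0<\rho<1,\ \ h(x)^\theta+r(x)<\rho\,|f(x)-f(\bar x)|\big\}.$$

Choose an analytic arc $(x(t),\rho(t))$ that starts at $(\bar x,0)$ and lies in this set for $t>0$. For small $t>0$ we have $x(t)\in K_L$ and $h(x(t))\leqslant\delta$, and $J=I^+(x(t))$ is constant. The functions $r(x(t))$ and $g_i(x(t))$, $i\in J$, are nonnegative and tend to $0$. So they are nondecreasing for small $t$.

Let $\lambda$ attain $r(x(t))$. Since $r\leqslant\|\nabla f\|$, we have $\|\sum_{i\in J}\lambda_i\nabla g_i(x(t))\|\leqslant2\Gamma$. Then (0.3) gives $\lambda_i\leqslant(2\Gamma/c)g_i(x(t))^{\theta-1}$, and therefore

$$\Big|\frac d{dt}f(x(t))\Big|\leqslant r(x(t))\|x'(t)\|+\frac{2\Gamma}{c\theta}\sum_{i\in J}\frac d{dt}\,g_i(x(t))^\theta.$$

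Integrate from $0$ to $t$, with $t$ so small that the arc has length at most $1$. This gives

$$|f(x(t))-f(\bar x)|\leqslant r(x(t))+\frac{2m\Gamma}{c\theta}h(x(t))^\theta,$$

which contradicts $\rho(t)\to0$. ∎

We can now prove the main result. Write $h_k=h(x_k^*)$ and $\lambda_i^k=q_kp'_{\varepsilon_k,v_k}(g_i(x_k^*))$.

**Theorem 2.1** *Let Assumption 1 hold. Let $\{x_k^*\}$ be produced by Algorithm 2.1 with an admissible smoothing, and suppose that $\varphi_{q_k,\varepsilon_k,v_k}(x_k^*)\leqslant L$ for all $k$.*

*(i) The sequence $\{x_k^*\}$ is bounded. Each limit point $x^*$ is feasible, and there are $u_0,u_1,\dots,u_m\geqslant0$ with sum $1$ such that*

$$u_0\nabla f(x^*)+\sum_{i\in I}u_i\nabla g_i(x^*)=0,\qquad u_ig_i(x^*)=0\quad(i\in I).$$

*Suppose further that $\theta$ is a gradient exponent on $K_L$. A rational such $\theta$ exists if the $g_i$ are subanalytic, and $\theta=1/D$ can be taken if they are polynomials of degree at most $d$. Then the following hold for all large $k$, with $C$ independent of $k$.*

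*(ii) If $v_0\leqslant\theta$, or if (R3) is used, then $h_k\leqslant\varepsilon_k$. In particular, $(q_k,v_k)$ is eventually constant under (R2) when $v_0\leqslant\theta$, and under (R3) for every $v_0$.*

*(iii) If $v_0>\theta$ and (R1) or (R2) is used, then $h_k\leqslant\max\{\varepsilon_k,\ Cq_k^{-1/(v_0-\theta)}\}$.*

*(iv) We have $\operatorname{dist}(x_k^*,G_0)\leqslant Ch_k^\theta$, and $0\leqslant\lambda_i^kg_i(x_k^*)\leqslant Cg_i^+(x_k^*)^\theta$ for each $i\in I$.*

*(v) If $f$ and the $g_i$ are subanalytic and $\theta$ is rational, there is a finite set $\Lambda\subset\mathbb R$, depending only on [P], $L$ and $\theta$, such that*

$$\operatorname{dist}(f(x_k^*),\Lambda)\leqslant C(h_k^\theta+\tau_k).$$

*In particular, $f(x^*)\in\Lambda$ for every limit point $x^*$.*

**Proof** (i) All iterates lie in the compact set $X_L$. If $q_k$ is increased finitely often, then $h_k\leqslant\varepsilon_k$ for large $k$ by Step 3. Otherwise $b_kq_k\to\infty$, and for each $\rho\in(0,1]$ Lemma 1.3 gives $h_k\leqslant\rho$ for large $k$. In both cases $h_k\to0$, so limit points are feasible.

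By Step 2,

$$\Big\|\nabla f(x_k^*)+\sum_i\lambda_i^k\nabla g_i(x_k^*)\Big\|\leqslant\tau_k,\tag{2.1}$$

where $\lambda_i^k\geqslant0$, and $\lambda_i^k=0$ if $g_i(x_k^*)\leqslant0$. Divide (2.1) by $1+\sum_i\lambda_i^k$. Along a subsequence that tends to $x^*$, the normalized coefficients converge to the required $u_0,\dots,u_m$.

(ii) and (iii) If $q_k$ is increased finitely often, both bounds follow from $h_k\leqslant\varepsilon_k$. Otherwise, for large $k$ we have $b_kq_k>Q$, $\varepsilon_k\leqslant\delta/2$ and $\tau_k\leqslant1$. Under (R3) we also have $v_k\leqslant\theta$. Theorem 1.3 then gives both bounds. Once $h_k\leqslant\varepsilon_k$ holds for all later $k$, rules (R2) and (R3) make no further change.

(iv) Since $h_k\to0$, Lemma 1.4 gives the first estimate. By (2.1) and (0.3), inequality (1.7) holds at $x_k^*$ for large $k$. This gives the second estimate.

(v) Cover the compact set $G_0\cap X_L$ by finitely many open neighbourhoods from Lemma 2.1, and let $\Lambda$ be the set of values of $f$ at their centres. By (i), $x_k^*$ lies in one of these neighbourhoods for each large $k$. By (2.1), $r(x_k^*)\leqslant\tau_k$. The estimate follows. ∎

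**Remark** If a feasible point $\hat x$ is known, the bound on the penalty values can be enforced by a standard restart, used for example in [26]. In Step 2, run a descent method from whichever of $x^k$ and $\hat x$ has the smaller penalty value. Theorem 2.1 then applies with $L=f(\hat x)$.

The constants $c$ and $\delta$ are not explicit, so the theorem gives no a priori value for the final penalty parameter. The smoothing parameter still tends to zero, so the subproblems may still become ill conditioned.

## 3 Examples

The first example shows how close the exponents are to the best possible ones. The other three explain the hypotheses.

**Example 3.1** (*A chain of powers, as in [14]*) Let $d\geqslant2$, and consider

$$\begin{aligned}\min\ &f(x)=x_1^2+\dots+x_{n-1}^2+(x_n-1)^2,\\ \text{s.t. }&g_1(x)=x_1^d\leqslant0,\\ &g_i(x)=x_i^d-x_{i-1}\leqslant0,\quad i=2,\dots,n.\end{aligned}$$

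Feasible points have no positive coordinate, so the solution is $0$ and $f^*=1$. The solution is not a KKT point. Hence $u_0>0$ cannot be added to Theorem 2.1(i).

On the curve $x_i(t)=t^{d^{n-i}}$, $0<t\leqslant1$, we have $g_1=t^{d^n}$ and $g_i=0$ for $i\geqslant2$. So

$$\varphi_{q,\varepsilon,v}(x(t))\leqslant1-2t+nt^2+qp_{\varepsilon,v}(t^{d^n})\leqslant1-2t+nt^2+qt^{vd^n}.\tag{3.1}$$

Let $v>d^{-n}$ and fix $q$. For small $t$ the right side equals some $\gamma<1$. For every $\varepsilon$, the global solutions of [SP] then lie in the compact set $X_\gamma$, on which $h$ has a positive minimum. So (R2) increases $q_k$ infinitely often when the subproblems are solved globally, although all penalty values are at most $1$.

Let $v^*(n,d)$ be the supremum of the orders for which (R2) keeps $q_k$ bounded for all polynomial constraints of degree at most $d$ in $n$ variables, under Assumption 1 and bounded penalty values. This example and Theorem 2.1 give

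$$4^{1-n}d^{-n}\leqslant v^*(n,d)\leqslant d^{-n}.$$

We do not determine the exact value for $n\geqslant2$.

For $n=1$ we have $\theta=1/D=1/d$. The threshold is then exact, and both rates are attained.

- Let $v>\theta$, let $q$ be large, and take $t=(2q)^{-1/(vd-1)}$. By (3.1), a global solution $\bar x$ of [SP] satisfies $1-2\bar x\leqslant f(\bar x)\leqslant1-t$. Thus $h(\bar x)\geqslant(t/2)^d=2^{-d}(2q)^{-1/(v-\theta)}$, which matches Theorem 2.1(iii).
- Let $v=\theta$, fix $q$, and use (1.3). Choose $\kappa>0$ with $q\kappa^3\leqslant\kappa^\theta/2$, and take $t=(\kappa\varepsilon)^\theta$. Then $qp_{\varepsilon,v}(t^d)\leqslant q\kappa^3\varepsilon^\theta\leqslant t/2$. So $f^*-\varphi_{q,\varepsilon,v}(\bar x)\geqslant\kappa^\theta\varepsilon^\theta$ for small $\varepsilon$, which matches Theorem 1.4.

**Example 3.2** (*An error bound is not enough*) Let $\nu\geqslant2$ be even, let $1/\nu<v<1$, and consider

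$$\begin{aligned}\min\ &f(x)=x_1^2+(x_2-1)^2,\\ \text{s.t. }&g_1(x)=x_1\leqslant0,\\ &g_2(x)=x_1(x_2^\nu-x_1)\leqslant0.\end{aligned}$$

The feasible set is the half-plane $x_1\leqslant0$. In the strip $|x_2|<1$ we have $h(x)=\max\{0,x_1\}=\operatorname{dist}(x,G_0)$, and $\|\nabla h\|=1$ at infeasible points.

On the curve $(t^\nu,t)$, $t\geqslant0$, the function $\varphi_{q,v}$ equals

$$\psi(t)=t^{2\nu}+(t-1)^2+qt^{\nu v}.$$

This function is strictly convex, and $\psi'(0)<0<\psi'(1)$. Let $t_q\in(0,1)$ be its minimizer and $\bar x=(t_q^\nu,t_q)$.

Take $x$ near $\bar x$. If $x_1>x_2^\nu$, then $\varphi_{q,v}(x)>\psi(x_2)$. If $x_1=x_2^\nu-u$ with $u>0$, then, because $v<1$,

$$\varphi_{q,v}(x)\geqslant\psi(x_2)-Cu+q(x_1u)^v>\psi(x_2).$$

So for every $q$ the infeasible point $\bar x$ is a strict local minimizer of $\varphi_{q,v}$, with value less than $1$.

By (1.1), $\varphi_{q,\varepsilon,v}\to\varphi_{q,v}$ uniformly as $\varepsilon\to0$. Hence [SP] has local minimizers that tend to $\bar x$ and have values less than $1$. They are not $\varepsilon$-feasible for small $\varepsilon$. If Step 2 returns such a point whenever one exists, and a global minimizer otherwise, then (R2) increases $q_k$ infinitely often. Thus neither an error bound nor a gradient inequality for $h$ can replace (0.3).

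**Example 3.3** (*Smoothness is not enough*) Let $n=m=1$ and $f(x)=(x-1)^2$. Let $g_1(x)=\exp(-1/x)$ for $x>0$ and $g_1(x)=0$ otherwise. The data are $C^\infty$ and $f^*=1$. For all $q$ and $v$ we have $\varphi_{q,v}(t)<1$ for small $t>0$. As in Example 3.1, both (R2) and (R3) increase $q_k$ infinitely often when the subproblems are solved globally.

**Example 3.4** (*The smoothing (1.2) for $v<\frac12$*) Let $n=m=1$, $f(x)=(x+1)^2$ and $g_1(x)=x$. For $v<\frac12$, the function (1.2) satisfies $p_{\varepsilon,v}(u)=\varepsilon^vp_{1,v}(u/\varepsilon)$, and $p_{1,v}(1)<0<p_{1,v}(T)$ for some $T>1$. When $\varepsilon\leqslant1$ and $q\varepsilon^{v-1}$ is large,

$$\varphi_{q,\varepsilon,v}(\varepsilon)<\varphi_{q,\varepsilon,v}(0)=1<\varphi_{q,\varepsilon,v}(T\varepsilon).$$

So [SP] has a local minimizer in $(0,T\varepsilon)$ with value less than $1$. As $\varepsilon\to0$ these minimizers tend to $0$, which is not a Fritz John point. Theorem 2.1(i) therefore fails for (1.2) when $v<\frac12$, and this is why we use (1.3) for small orders.
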